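# Exact compound Poisson models for the large increments of a Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Threshold estimators of a Lévy density keep the increments of step $\Delta$ that exceed $\varepsilon$ in absolute value, and treat them as compound Poisson. We ask when this is exactly true, and whether these increments determine the Lévy density beyond $\varepsilon$.

Consider a two-sided process or a subordinator whose Lévy density is locally bounded above and below away from $0$ and has smooth log-convex tails. Under a mild condition on the small jumps, we prove that for every $\varepsilon$ and all small $\Delta$ the retained increments have exactly the same law as those of a compound Poisson process. This process is not unique. The Cauchy, Gamma and inverse Gaussian processes are covered.

In the opposite direction, if one tail of the Lévy density is $c|x|^\beta e^{-\gamma|x|}$ with $\beta,\gamma>0$, the retained increments determine the whole process. This follows from an extension of a uniqueness theorem of Ibragimov to laws that lack some exponential moments.

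Finally, for fixed $\varepsilon$ and Hölder smoothness $s\ge2$, the minimax $L_p$ risk based on the retained increments is of order $(n\Delta)^{-s/(2s+1)}+\Delta$.

**Keywords.** Compound Poisson approximation, Identifiability, Infinite divisibility, Lévy density.
**AMS Classification.** 60E07, 60G51, 62G07, 62M99.

## 1 Introduction

The jumps of a discretely observed Lévy process are hidden, but at high frequency a large increment is usually close to a large jump. Many estimators of the Lévy density $f$ rest on this principle (see e.g. [7, 3]).

Duval and Mariucci [3] formulate it as a compound Poisson approximation. From $n$ increments of step $\Delta$ they retain
$$\boldsymbol D_{n,\varepsilon}=\{X_{i\Delta}-X_{(i-1)\Delta},\ i\in\mathscr I_\varepsilon\},\qquad \mathscr I_\varepsilon=\{i\le n:|X_{i\Delta}-X_{(i-1)\Delta}|>\varepsilon\},$$
and analyze these data as if the small jumps were absent. Their risk bounds contain a term of order $\Delta$. For compound Poisson processes and $\varepsilon=0$ such a term can be removed [2], and they suggest a similar correction in general.

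Existing comparisons between large increments and large jumps are asymptotic, either as $\Delta\to0$ [8, 14] or far in the tail [5]. We ask an exact question:

> Is there a compound Poisson process that produces data $\boldsymbol D_{n,\varepsilon}$ with exactly the same law as $X$? Does this law determine $f$ on $\{|x|>\varepsilon\}$?

The second question is related to the problem of determining an infinitely divisible law from its restriction to a half-line. Rossberg [13] solved it for the normal law. Ibragimov [10] proved uniqueness when the tail in question is nonzero and has all exponential moments. None of the three infinite activity examples of [3] has all exponential moments on the right.

The answer turns out to depend on the far tails of $f$, and the pure exponential tail is the frontier.

- Under a tail condition that includes log-convexity, and a condition on the small jumps, exact compound Poisson models exist for all small $\Delta$. Two of them differ by order $\Delta$ on any given interval beyond $\varepsilon$ where $f$ is positive and not constant (Theorem 1).
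- If $\gamma\in(0,\infty)$ is the critical exponential moment and the averages of $e^{\gamma x}f(x)$ over $[1,x]$ are unbounded, any right half-line determines the process (Theorem 2).
- For fixed $\varepsilon$ and Hölder classes of smoothness $s\geq 2$, no estimator based on $\boldsymbol D_{n,\varepsilon}$ can remove the term $\Delta$ (Theorem 3).

Section 2 fixes the notation and the assumptions. Section 3 contains the first two theorems, with examples, and Section 4 the statistical consequence. The theorems are proved in Section 5 and the auxiliary lemmas in Appendix 6.

## 2 Notations and preliminaries

Let $X$ be a real Lévy process with triplet $(b,\sigma^2,\nu)$, and let $P_t$ be the law of $X_t$. Compound Poisson processes have no drift. When $\nu$ has a density $f$, we write $f_\delta=f\mathbb 1_{|x|>\delta}$. Inequalities between densities are meant almost everywhere.

**Definition 1.** *A Lévy process $X'$ is a $(\Delta,\varepsilon)$-twin of $X$ if the laws of $X'_\Delta$ and $X_\Delta$ coincide on $\{|x|>\varepsilon\}$.*

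Equivalently, $(\mathscr I_\varepsilon,\boldsymbol D_{n,\varepsilon})$ has the same law under $X$ and $X'$ for every $n$.

A *weight* is a function $w=w_++w_-$, where $w_+$ is carried by $[0,\infty)$ and $w_-$ by $(-\infty,0)$. Each part is integrable, and is positive, log-convex and $C^2$ on its half-line, up to the endpoint. When $X$ is a subordinator we take $w_-=0$ and work on $[0,\infty)$ throughout.

**Assumption (T).** *The measure $\nu$ has a density $f$, and there is a weight $w$ such that, for every $\delta>0$ and some $C_\delta$,*
$$C_\delta^{-1}w\le f\le C_\delta w\ \text{ on }\{|x|>\delta\},\qquad |f_\delta-w|\star w\le C_\delta w .$$

This holds in each of the following cases.

- The density $f$ is bounded above and below on compact sets not containing $0$, and is $C^2$ and log-convex for large $|x|$. Take $w=f$ for large $|x|$ and use Lemma 1(a) below.
- On each set $\{|x|>\delta\}$, the density $f$ is comparable to a weight with $w\star w\le Cw$, such as $(1+|x|)^{-1-\alpha}e^{-\gamma|x|}$ with $\alpha>0$, $\gamma\ge0$. No smoothness of $f$ is then needed.

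**Assumption (S).** *Either $\sigma=0$ and $|x|f(x)$ is bounded near $0$, or Orey's condition holds: for some $\alpha\in(0,2)$ and all small $r$,*
$$\sigma^2+\int_{|x|\le r}x^2f(x)dx\ge r^{2-\alpha}.$$

In the proofs, products, exponentials and logarithms of measures are taken in the convolution sense. The Dirac mass at $0$ is denoted by $1$, and $D$ is the distributional derivative. Densities are identified with measures.

## 3 Main results

### 3.1 Strategy

The law of $X_\Delta$ can be changed freely inside $[-\varepsilon,\varepsilon]$. We move the central part of the law of the small jumps to an atom at $0$, add a small positive density, and take the convolution logarithm. The task is to show that this logarithm is positive away from $0$.

When $f_\delta\star f_\delta\le Cf_\delta$ in the tails, weighted convolution algebras in the spirit of [1] are the natural tool. That inequality fails for the Gamma process and for exponential jumps, so cancellations have to be used. They come from the bound $|1-e^{-tv}|\le tv$, which holds for log-convex $v$ and every $t>0$ (Lemma 2).

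### 3.2 Existence of compound Poisson twins

**Theorem 1.** *Assume (T) and (S), and let $\varepsilon>0$.*

*(i) There are $\Delta_0,C>0$ such that, for every $\Delta\le\Delta_0$, the process $X$ has a compound Poisson $(\Delta,\varepsilon)$-twin whose Lévy density lies between $C^{-1}w$ and $Cw$.*

*(ii) Let $A\subset\{|x|>\varepsilon\}$ be an open interval on which $f$ is not a.e. constant. There is $c>0$ such that, for all small $\Delta$, two such twins have Lévy densities $f_1,f_2$ with*
$$\|f_1-f_2\|_{L_1(A)}\ge c\Delta .$$

The intensity of the twins stays bounded as $\Delta\to0$, even when $X$ has infinite variation or a Brownian part. No test based on $\boldsymbol D_{n,\varepsilon}$ can tell $X$ from them, however large $n$ is.

### 3.3 Uniqueness

Let $\gamma=\sup\{z\ge0:\int_1^\infty e^{zx}\nu(dx)<\infty\}$. Ibragimov's theorem [10] states the following. If $\gamma=\infty$ and $P_\Delta((a,\infty))>0$, then $P_\Delta$ is the only infinitely divisible law that coincides with $P_\Delta$ on $(a,\infty)$. The next result deals with finite $\gamma$. It requires neither (T) nor (S).

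**Theorem 2.** *Let $X$ be a Lévy process with $0<\gamma<\infty$ and*
$$\limsup_{x\to\infty}\frac1x\int_1^xe^{\gamma z}\nu(dz)=\infty. \tag{1}$$
*For every $\Delta>0$ and $a\in\mathbb R$, the only infinitely divisible law that coincides with $P_\Delta$ on $(a,\infty)$ is $P_\Delta$.*

The same holds for the left tail by symmetry. Condition (1) cannot be relaxed to a finite lower bound on the limit. Indeed, for $f(x)=ce^{-\gamma x}\mathbb 1_{x>0}$ the limit equals $c$, and Theorem 1 applies for every $c>0$.

**Corollary 1.** *Assume (S). Let $f$ be bounded above and below on compact subsets of $\mathbb R\setminus\{0\}$, or of $(0,\infty)$ if $X$ is a subordinator. Suppose that each of its tails (one for a subordinator, two otherwise) is eventually equal to*
$$c|x|^\beta\exp(-\gamma|x|^\eta),\qquad c,\eta>0,\ \gamma\ge0,$$
*with parameters depending on the side.*

- *If each tail satisfies $\gamma=0$, or $\eta<1$, or $\eta=1$ and $\beta\le0$, then $X$ has several compound Poisson twins for every $\varepsilon$ and all small $\Delta$.*
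- *Otherwise $X$ has no twin except itself, for any $\Delta$ and $\varepsilon$.*

Indeed, the first case is exactly the case of eventually log-convex tails, so Theorem 1 applies. In the second case, one tail has $\gamma>0$ and either $\eta>1$, where [10] applies, or $\eta=1$ and $\beta>0$, where (1) holds.

### 3.4 Some remarks and examples

**Relation to other works.** Isolated examples of non-uniqueness are easy to obtain. Log-convex probability densities on $(0,\infty)$ are infinitely divisible [16], and they can be modified near $0$. Theorem 1 instead puts its assumptions on the Lévy density, allows jumps of both signs and infinite variation, and produces a finite Lévy measure.

The renewal structure of log-convex functions used in Lemma 2 goes back to Kaluza [11] (see also [9]). The Bessel formula used there is familiar from the inverse generator problem [18]. Value distribution arguments for uniqueness on a half-line are classical, see [10, 12]. We know of no earlier result under a condition such as (1).

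**Cauchy process.** Theorem 1 applies. By self-similarity, compound Poisson twins exist whenever $\Delta\,\nu(|x|>\varepsilon)$ is below a fixed constant. This includes the regime $\lambda_\varepsilon\Delta\to0$ of [3], with $\varepsilon\to0$ allowed.

The twins necessarily depend on $\Delta$. Suppose that $X'$ is a twin for both steps $\Delta$ and $2\Delta$, and that $m_k=P_{k\Delta}-P'_{k\Delta}$ is nonzero for $k=1$. Then $2\widehat P_\Delta=\widehat m_1+\widehat m_2/\widehat m_1$ is meromorphic on $\mathbb C$, which $e^{-\Delta|u|}$ is not.

**Gamma and inverse Gaussian processes.** The densities $e^{-x}/x$ and $e^{-x}x^{-3/2}$ are log-convex and satisfy (S), so Theorem 1 applies. The same is true of the two-sided variance gamma, CGMY and normal inverse Gaussian processes with exponentially decaying tails.

**Compound Poisson process with Gamma jumps.** Let $f(x)=x^{k-1}e^{-x}\mathbb 1_{x>0}$. If $k>1$, the large increments determine $f$ everywhere, including below the threshold. If $k\le1$ and $\Delta$ is small, they do not determine it even above the threshold.

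## 4 Statistical consequences

Fix $\varepsilon,M>0$, $s\ge2$ and $1\le p<\infty$. Let $A$ be a compact interval of positive length, contained in an open interval $A_0\subset\{|x|>\varepsilon\}$. Denote by $\mathscr F$ the class of Lévy processes having a Lévy density $f$ and satisfying
$$|b|+\sigma^2+\int(1\wedge x^2)f(x)dx\le M,\qquad f(x)\le M(1\vee|x|^{-3}),\qquad \|f\|_{C^s(A_0)}\le M .$$

**Theorem 3.** *As $\Delta\to0$ and $n\Delta\to\infty$,*
$$\inf_{\widehat f}\ \sup_{X\in\mathscr F}\ \mathbb E\|\widehat f-f\|_{L_p(A)}\asymp(n\Delta)^{-\frac s{2s+1}}+\Delta,$$
*where the infimum is over all estimators based on $(\mathscr I_\varepsilon,\boldsymbol D_{n,\varepsilon})$. The lower bound already holds over the compound Poisson processes in $\mathscr F$.*

### 4.1 Discussion

The rate $(n\Delta)^{-s/(2s+1)}$ and the upper bound are classical in nature (compare [6, 3]). The new part is the term $\Delta$ in the lower bound. It shows that, for fixed $\varepsilon>0$, the uncorrected estimator is rate optimal among all procedures using the same data. A correction such as that of [2] has to look at the discarded increments.

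### 4.2 Conclusion

Corollary 1 settles the question for the tails of the usual models, but Theorems 1 and 2 are not complementary in general. For instance, neither covers the tail $e^{-x}(1-x^{-1/2})$. We also leave open how stable the reconstruction in Theorem 2 is.

## 5 Proofs

We write $t=\Delta$. The constants $C$ do not depend on $t$. Given $\delta>0$, decompose $X=R+Z$, where $Z$ is the compound Poisson process of the jumps larger than $\delta$ in absolute value. Put
$$\theta=\mathcal L(R_t),\qquad y=tf_\delta,\qquad\lambda=\int f_\delta,\qquad\text{so that}\quad P_t=e^{-\lambda t}\theta e^y .$$

The jumps of $R$ are bounded by $\delta$, so $\log\mathbb Ee^{zR_t}\le Cte^{2\delta|z|}$ for real $z$. Taking $|z|=\log(1/t)/(2\delta)$ gives
$$\mathbb P(|R_t|\ge r)\le Ct^{r/(2\delta)},\qquad r>0,\ t\le1. \tag{2}$$
Moreover $|\mathbb ER_t|+\mathbb ER_t^2\le Ct$.

### 5.1 Proof of Theorem 1

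**Preliminary.** For a signed measure $\mu$ and a function $h$, define
$$\|\mu\|=\operatorname{ess\,sup}\frac{|\mu|\star w}{w},\qquad[h]=\operatorname{ess\,sup}\frac{|h|}{w}.$$
We set $[\mu]=\infty$ if $\mu$ has no density. Clearly $\|\mu\mu'\|\le\|\mu\|\|\mu'\|$ and $[\mu h]\le\|\mu\|[h]$. We use four lemmas.

**Lemma 1.** *There are constants $L,C$ with the following properties.*

*(a) $w(x-z)\le Ce^{L|z|}w(x)$, and hence $\|\mu\|\le C\int e^{L|z|}|\mu|(dz)$. Also $|w_\pm'|\le Lw_\pm$.*

*(b) If $\mu$ is carried by $[0,\infty)$ and $|\mu|\star w_+\le Kw_+$, then $\|\mu\|\le CK$. The symmetric statement holds for $w_-$.*

*(c) $w_+\star w_-\le Cw$.*

**Lemma 2.** *Let $v$ be positive, integrable, log-convex and $C^2$ on $[0,\infty)$, and zero elsewhere. There is a signed measure $\rho$ on $[0,\infty)$ with $|\rho|\star v\le Cv$ such that, for all $t>0$, the measure $V=1-e^{-tv}$ satisfies*
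$$|V|\le tv,\qquad DV=tv(0)\cdot1+r_t+\rho V .$$
*Here $r_t$ is carried by $[0,\infty)$, $|r_t|\le Ct^2v$ and $|r_t|\star v\le Ctv$.*

**Lemma 3.** *Assume (T) and (S). One can choose $\delta<\varepsilon/2$ so that, for small $t$, the restriction $\theta_1$ of $\theta$ to $\{|x|>\varepsilon\}$ satisfies $[\theta_1]+\|\theta_1\|\le Ct^2$.*

**Lemma 4.** *Let $g\ge0$ be integrable and $Q=\exp(t(g-\int g))$. Let $m$ be a bounded function with zero integral, supported in $[-\varepsilon/2,\varepsilon/2]$. For small $t$,*
$$Q+tm=\exp\Big(t\Big(g'-\int g'\Big)\Big),\qquad g'=g+mS,\qquad S=Q^{-1}\sum_{k\ge0}\frac{(-tmQ^{-1})^k}{k+1},$$
*and*
$$\|g'-g+t\,m\star g\|_{L_1(|x|>\varepsilon)}\le Ct^2 .$$
*The constant and the range of $t$ depend only on an upper bound for $\int g+\int|m|$.*

**The candidate.** Fix $\delta$ as in Lemma 3. Let $I=[-\varepsilon,\varepsilon]$, or $I=[0,\varepsilon]$ for a subordinator. Let $\kappa$ be a function that vanishes outside $I$ and takes values in $[1/2,3/2]$ on $I$. Put $\theta_0=\theta-\theta_1$ and $a=\theta_0(\mathbb R)-t\int\kappa=1+O(t)$. Define
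$$Q=P_t+e^{-\lambda t}(a-\theta_0+t\kappa). \tag{3}$$
The measure $Q$ has total mass one and coincides with $P_t$ on $\{|x|>\varepsilon\}$.

With $V=1-e^{-y}$, a direct computation gives
$$Q=ae^{-\lambda t}e^y(1+U),\qquad U=(\theta-1)V+t\kappa+U', \tag{4}$$
where
$$U'=(a^{-1}-1)(\theta V+t\kappa)+a^{-1}\theta_1-a^{-1}(\theta_1+t\kappa)V .$$
We shall prove that $y+\log(1+U)$ is a positive density.

**Decomposition of $V$.** Write $y=y_0+y_++y_-$, with $y_\pm=tw_\pm$ and $y_0=t(f_\delta-w)$. Set $V_0=1-e^{-y_0}$ and $V_\pm=1-e^{-y_\pm}$. Then
$$V=V_0+(1-V_0)(V_++V_--V_+V_-). \tag{5}$$
By (T), $\|y_0\|+[y_0]\le Ct$. Expanding the exponential gives
$$\|V_0\|+[V_0]\le Ct,\qquad[V_0-y_0]\le Ct^2. \tag{6}$$

For $j\ge1$ we have
$$V_\pm^j=\sum_{i=1}^j(-1)^{i+1}\binom ji(1-e^{-iy_\pm}).$$
Lemma 2, applied at the times $it$, yields $|V_\pm^j|\le j2^{j-1}tw_\pm\le4^jtw_\pm$. With Lemma 1(c) we obtain, for $t\le1$,
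$$[V_+^jV_-^k]\le C4^{j+k}t\quad(j+k\ge1),\qquad[V_+V_-]\le Ct^2. \tag{7}$$

Consider all finite representations $\mu=\sum_{j,k\ge0}c_{jk}V_+^jV_-^k$ of a measure $\mu$, where the $c_{jk}$ are signed measures. Define
$$N(\mu)=\inf\sum4^{j+k}\|c_{jk}\|,\qquad N^*(\mu)=\inf\Big\{t^{-1}[c_{00}]+\sum4^{j+k}\|c_{jk}\|\Big\}.$$
Both quantities are subadditive, and $N\le N^*$. Multiplying representations, and using (7) for the last inequality, we get
$$N(\mu\mu')\le N(\mu)N(\mu'),\qquad N^*(\mu\mu')\le N^*(\mu)N(\mu'),\qquad[\mu]\le CtN^*(\mu). \tag{8}$$

By (5) and (6), $N^*(V)\le C$. By Lemma 1(a), $\|\theta\|+\|\kappa\|+[\kappa]\le C$. Together with Lemma 3, these bounds give
$$N^*(U')\le Ct,\qquad N^*(U)\le C. \tag{9}$$

**Control of the small jumps.** The measure $\theta-1$ need not be small in total variation, but it is the derivative of a small function. Indeed $\theta-1=D\tau$, where $\tau(x)=\theta((-\infty,x])-\mathbb 1_{x\ge0}$. Lemma 1(a) and the Cauchy–Schwarz inequality give
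$$\|\tau\|\le C\,\mathbb E\big[|R_t|e^{L|R_t|}\big]\le C\sqrt t .$$

By Lemma 2 and Lemma 1(b), $N(DV_\pm)\le C$. Since $(\theta-1)V_\pm=\tau\,DV_\pm$, it follows that $N((\theta-1)V_\pm)\le C\sqrt t$. Then (4), (5), (6) and (9) give
$$N(U)\le C\sqrt t. \tag{10}$$

Next, $Dy_+=tw_+(0)\cdot1+tw_+'$. The atoms therefore cancel in
$$D(V_+-y_+)=r_t+\rho V_+-tw_+' ,$$
so that $[D(V_+-y_+)]\le Ct$. The negative side is symmetric. Hence
$$[(\theta-1)(V_\pm-y_\pm)]\le\|\tau\|\,[D(V_\pm-y_\pm)]\le Ct^{3/2}.$$
By (5), (6) and (7), the remaining part of $V-y$ satisfies
$$[V-y-(V_+-y_+)-(V_--y_-)]\le Ct^2 .$$
Combining these estimates with (4), (8) and (9), we obtain
$$[U-(\theta-1)y-t\kappa]\le Ct^{3/2}. \tag{11}$$

**Positivity of the logarithm.** By (8) and (9), $[U]\le Ct$. Since $w$ is integrable, $U$ has total variation less than one for small $t$, and $\log(1+U)$ is defined by its series. By (8), (9) and (10),
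$$[\log(1+U)-U]\le\sum_{k\ge2}[U^k]\le Ct\,N^*(U)\sum_{k\ge2}N(U)^{k-1}\le Ct^{3/2}.$$
Together with (11), this shows that $\widetilde f=t^{-1}(y+\log(1+U))$ is a function and that
$$|\widetilde f-\theta\star f_\delta-\kappa|\le C\sqrt t\,w. \tag{12}$$

On $I$ we have $\kappa\ge cw$. If $|x|>\varepsilon$ and $|z|\le\delta$, then $|x-z|>\delta$, so $f_\delta(x-z)\ge cw(x)$ by (T) and Lemma 1(a). Since $\theta([-\delta,\delta])\ge1/2$ for small $t$, we conclude that $\theta\star f_\delta+\kappa\ge cw$ everywhere. This function is also at most $Cw$.

Thus (12) gives $C^{-1}w\le\widetilde f\le Cw$ for small $t$. By (4), $Q$ is a multiple of $e^{t\widetilde f}$, and it has mass one. It is therefore the law at time $t$ of the compound Poisson process with Lévy density $\widetilde f$. This proves (i).

**Proof of (ii).** Choose a compact interval $A'\subset A$ on which $f$ is not a.e. constant. Take $\eta<\varepsilon/2$ smaller than the distance from $A'$ to the complement of $A$.

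There is a smooth $m$ supported in $[0,\eta]$, with $\int m=0$ and $|m|\le1/2$, such that $m\star f_\delta$ does not vanish identically on $A'$. Otherwise every mollification of $f$ by a kernel supported in $[0,\eta]$ would be constant on $A'$, and so would $f$.

Apply the construction with $\kappa_1=\mathbb 1_I$ and $\kappa_2=\mathbb 1_I+m$. We obtain twins with Lévy densities $f_1,f_2$, and (3) gives $Q_2=Q_1+te^{-\lambda t}m$. By Lemma 4 and the uniqueness of the continuous logarithm of a characteristic function,
$$\|f_2-f_1+t\,m\star f_1\|_{L_1(A')}\le Ct^2 .$$
By (12), $f_1\to f_\delta+\mathbb 1_I$ in $L_1$ as $t\to0$. Moreover $m\star\mathbb 1_I=0$ on $A'$. Hence
$$t^{-1}\|f_2-f_1\|_{L_1(A')}\to\|m\star f_\delta\|_{L_1(A')}>0 .\qquad\square$$

### 5.2 Proof of Theorem 2

Let $P'\ne P_\Delta$ be infinitely divisible and equal to $P_\Delta$ on $(a,\infty)$. The transforms
$$\varphi(z)=\int e^{zx}P_\Delta(dx),\qquad\varphi_*(z)=\int e^{zx}P'(dx)$$
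are finite in the strip $0<\operatorname{Re}z<\gamma$, because the two laws have the same right tail. By infinite divisibility they have no zeros there [15, Theorem 25.17].

The difference $g=\varphi-\varphi_*$ is the transform of a nonzero finite signed measure on $(-\infty,a]$. It therefore extends analytically to $\operatorname{Re}z>0$ and is not identically zero. Choose $r<\gamma/2$ such that $g$ has no zero in $0<|z-\gamma|<2r$.

On the disc $|z-(\gamma-r)|<r$, the function $F=\varphi/g$ is analytic. It omits $0$, and it omits $1$ because $F-1=\varphi_*/g$.

We use Schottky's theorem in the form given by Ahlfors [4]: if $G$ is analytic on the unit disc and omits $0$ and $1$, then
$$\log|G(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\big(7+\log^+|G(0)|\big).$$
This gives $\log|F(\gamma-q)|\le C/q$ for $0<q<r$. As $g$ is bounded near $\gamma$, we also have $\log\varphi(\gamma-q)\le C/q$.

By the Lévy–Khintchine formula,
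$$\log\varphi(\gamma-q)=\Delta\int_1^\infty e^{(\gamma-q)z}\nu(dz)+O(1)\qquad\text{as }q\downarrow0 .$$
Taking $q=1/x$, we obtain for large $x$
$$\int_1^xe^{\gamma z}\nu(dz)\le e\int_1^\infty e^{(\gamma-1/x)z}\nu(dz)\le Cx .$$
This contradicts (1). $\square$

### 5.3 Proof of Theorem 3

**Upper bound.** Let $K$ be a bounded, compactly supported kernel of order at least $s$, and put $K_h=h^{-1}K(\cdot/h)$. Define
$$\widehat f(x)=\frac1{nt}\sum_{i\in\mathscr I_\varepsilon}K_h(x-X_{it}+X_{(i-1)t}),\qquad h=(nt)^{-\frac1{2s+1}}\vee t^{1/s}.$$

Take $\delta=\varepsilon/6$. Uniformly over $\mathscr F$, the quantities $\lambda$ and $\|f_\delta\|_\infty$ are bounded, and (2) gives $\theta(|x|>\varepsilon)\le Ct^3$. For $x$ in a fixed neighborhood $A_1$ of $A$ with closure in $A_0$, and for all $z$,
$$|f_\delta(x-z)-f(x)+zf'(x)|\le Cz^2 .$$
Hence $|\theta\star f_\delta-f|\le Ct$ on $A_1$. The terms of $P_t$ with at least two large jumps have a density bounded by $Ct^2$. Therefore
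$$P_t(dx)=e^{-\lambda t}\theta(dx)+t\big(f(x)+O(t)\big)dx\qquad\text{on }A_1 .$$

Since $h\ge t$, the bias on $A$ is $O(h^s+t)$, and $\mathbb E|K_h(x-X_t)|^j\le C_jth^{1-j}$ for $j\geq 2$. As $nth\ge1$, Rosenthal's inequality bounds the stochastic error in $L_p$ by $C(nth)^{-1/2}$. This gives the stated rate.

**Lower bound.** It is enough to treat $p=1$. Let $f_0(x)=c_0/(1+x^2)$ with $c_0$ small. All processes below are compound Poisson.

For the first term, take $h=(nt)^{-1/(2s+1)}$ and add to $f_0$ any subset of about $|A|/h$ disjoint smooth bumps in $A$, of width $h$ and height $c_1h^s$. These processes belong to $\mathscr F$ if $c_1$ is small. Even under continuous observation on $[0,nt]$, two hypotheses that differ by one bump have Kullback–Leibler divergence at most $Cc_1^2nth^{2s+1}=Cc_1^2$. Assouad's lemma [17] gives the lower bound $ch^s$.

For the second term, choose a nonzero smooth $m$ supported in $[-\varepsilon/2,\varepsilon/2]$, with $\int m=0$ and $|m|\le f_0/2$, and with small derivatives up to order $s+1$. Apply Lemma 4 with $g=f_0$.

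For the weight $w=(1+|x|)^{-2}$ we have $\|f_0\|+\|m\|<\infty$. Thus $\|S-1\|\le Ct$, and $|g'-f_0-m|\le Ctw$. It follows that $g'\ge0$ for small $t$. The $k$-th derivative of $g'-f_0$ is $m^{(k)}\star S$. Hence $f_0$ and $g'$ define two members of $\mathscr F$, and they are twins.

The function $m\star f_0$ is real analytic. It is not identically zero, because the Fourier transform of $f_0$ has no zeros. Lemma 4 therefore gives $\|g'-f_0\|_{L_1(A)}\ge ct$. The data have the same law under both processes, so every estimator has risk at least $ct/2$ under one of them. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 1

An integrable log-convex function on $[0,\infty)$ is nonincreasing, and its logarithmic derivative lies between its value at $0$ and $0$. Thus $\log w$ is Lipschitz on each half-line, with at most one jump, at the origin. This proves (a). For a subordinator only shifts $z\ge0$ and points $x\ge0$ occur.

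For (b), assume $\mu\ge0$. Integrating the hypothesis gives $\mu(\mathbb R)\le K$. Evaluating it at a point of $(x+1,x+2)$ gives
$$w_+(2)\,\mu([x,x+1])\le Kw_+(x),\qquad x\ge0 .$$
For $x<0$, monotonicity yields $\mu\star w_-(x)\le Kw_-(x)$. For $x\ge0$, writing $w_-(0)$ for the left limit,
$$\mu\star w_-(x)\le\sum_{j\ge0}w_-(-j)\,\mu([x+j,x+j+1])\le CKw_+(x).$$

For (c), monotonicity gives $w_+\star w_-(x)\le w_+(x)\int w_-$ when $x\ge0$. The case $x<0$ is symmetric. $\square$

### 6.2 Proof of Lemma 2

After rescaling $t$ we may assume $v(0)=1$. Put $c=-v'(0)$ and $\ell=v'/v$, which is nondecreasing and nonpositive. Let $\pi$ be the continuous solution on $[0,\infty)$ of the Volterra equation $\pi=v''+cv'-\pi\star v'$. Integrating it gives
$$\pi\star v=v'+cv. \tag{13}$$
Combining the two equations, we find
$$\pi(x)=v(x)\ell'(x)+\int_0^x\pi(z)\,v(x-z)\big(\ell(x)-\ell(x-z)\big)dz .$$
The source term and the kernel are nonnegative, so $\pi\ge0$. By (13), $\pi\star v\le cv$, and hence $\int\pi\le c$. The measure $\rho=\pi-c\cdot1$ satisfies $|\rho|\star v\le2cv$.

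Let hats denote Laplace transforms in the variable $q>0$. Then (13) reads $\widehat v=1/\Lambda$, where $\Lambda=q-\widehat\rho$. Let $T_l$ be the translate by $l$ of the positive measure $e^{-cl}e^{l\pi}$. Since $\widehat T_l=e^{-l\Lambda}$,
$$\int_0^\infty T_l\,dl=v,\qquad T_l\star v=\int_l^\infty T_u\,du\le v. \tag{14}$$

Consider
$$G(x)=\sum_{k\ge0}\frac{(-x)^k}{k!(k+1)!}=\frac{J_1(2\sqrt x)}{\sqrt x},\qquad G'(x)=-\frac{J_2(2\sqrt x)}{x}.$$
The bounds $|J_k(z)|\le(z/2)^k/k!$ and $|J_2(z)|\le Cz^{-1/2}$ show that $|G|\le1$, $|G'|\le1/2$ and $\int_0^\infty|G'|<\infty$. Termwise integration, followed by an integration by parts, gives
$$1-e^{-t/\Lambda}=t\int_0^\infty G(tl)e^{-l\Lambda}dl,\qquad\Lambda\big(1-e^{-t/\Lambda}\big)=t+t^2\int_0^\infty G'(tl)e^{-l\Lambda}dl .$$

The first identity means that $V=t\int_0^\infty G(tl)T_l\,dl$. Thus $|V|\le tv$ by (14).

Since $q=\Lambda+\widehat\rho$, the second identity means that
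$$DV=t\cdot1+r_t+\rho V,\qquad r_t=t^2\int_0^\infty G'(tl)T_l\,dl .$$
By (14), $|r_t|\le t^2v/2$ and $|r_t|\star v\le t\big(\int|G'|\big)v$. $\square$

### 6.3 Proof of Lemma 3

Take $\delta=\varepsilon/(16+8/\alpha)$, with $\alpha=1$ in the first case of (S). Let $p_t$ denote the density of $\theta$, where it exists.

Under Orey's condition, $|\mathbb Ee^{iuR_t}|\le e^{-t|u|^\alpha/3}$ for large $|u|$. Hence $\|p_t\|_\infty\le Ct^{-1/\alpha}$. Writing $R_t$ as the sum of two independent copies of $R_{t/2}$, we get
$$p_t(x)\le2\|p_{t/2}\|_\infty\,\mathbb P(|R_{t/2}|\ge|x|/2).$$

In the other case, $R_t=b_0t+H_t$, where $H_t$ is the sum of the jumps of $R$ up to time $t$. Differentiating the characteristic function shows that
$$x\,\mathcal L(H_t)(dx)=t\,\big(zf(z)\mathbb 1_{|z|\le\delta}\big)\star\mathcal L(H_t).$$
The function $zf(z)$ is bounded on $[-\delta,\delta]$. So for small $t$, the measure $\theta$ has on $\{|x|>\varepsilon\}$ a density
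$$p_t(x)\le C\,\mathbb P(|R_t-x|\le\delta)\le C\,\mathbb P(|R_t|\ge|x|/2).$$

In both cases (2) gives, for $|x|>\varepsilon$,
$$p_t(x)\le Ct^{-1/\alpha+|x|/(4\delta)}\le Ct^{2+|x|/(8\delta)} .$$
For small $t$ this is at most $Ct^2e^{-(L+1)|x|}$. Lemma 1(a), which also gives $w(x)\ge ce^{-L|x|}$, completes the proof. $\square$

### 6.4 Proof of Lemma 4

For small $t$ the series converges in total variation, and $tmS=\log(1+tmQ^{-1})$. Since $mS$ has zero integral,
$$\exp\Big(t\Big(g'-\int g'\Big)\Big)=Q(1+tmQ^{-1})=Q+tm .$$
Expanding in total variation gives $S=1-t\big(g-\int g+m/2\big)+O(t^2)$. The functions $m$ and $m\star m$ vanish on $\{|x|>\varepsilon\}$, and the stated estimate follows. $\square$

## References

[1] J. Chover, P. Ney and S. Wainger. "Functions of probability measures". *J. Analyse Math.* 26 (1973), 255–302.

[2] C. Duval. "Density estimation for compound Poisson processes from discrete data". *Stochastic Process. Appl.* 123 (2013), 3963–3986.

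[3] C. Duval and E. Mariucci. "Compound Poisson approximation to estimate the Lévy density". arXiv:1702.08787. Later titled "Spectral-free estimation of Lévy densities in high-frequency regime".

[4] L. V. Ahlfors. "An extension of Schwarz's lemma". *Trans. Amer. Math. Soc.* 43 (1938), 359–364.

[5] P. Embrechts, C. M. Goldie and N. Veraverbeke. "Subexponentiality and infinite divisibility". *Z. Wahrsch. Verw. Gebiete* 49 (1979), 335–347.

[6] J. E. Figueroa-López. "Nonparametric estimation of Lévy models based on discrete-sampling". *IMS Lecture Notes Monogr. Ser.* 57 (2009), 117–146.

[7] J. E. Figueroa-López. "Sieve-based confidence intervals and bands for Lévy densities". *Bernoulli* 17 (2011), 643–670.

[8] J. E. Figueroa-López and C. Houdré. "Small-time expansions for the transition distributions of Lévy processes". *Stochastic Process. Appl.* 119 (2009), 3862–3889.

[9] J. Hawkes. "Intersections of Markov random sets". *Z. Wahrsch. Verw. Gebiete* 37 (1977), 243–251.

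[10] I. A. Ibragimov. "On determining an infinitely divisible distribution function by its values on a half-line". *Theory Probab. Appl.* 22 (1977).

[11] T. Kaluza. "Über die Koeffizienten reziproker Potenzreihen". *Math. Z.* 28 (1928), 161–170.

[12] I. V. Ostrovskii and A. M. Ulanovskii. "Classes of complex-valued Borel measures that can be uniquely determined by restrictions". *Zap. Nauchn. Sem. LOMI* 170 (1989).

[13] H.-J. Rossberg. "On a problem of Kolmogorov concerning the normal distribution". *Theory Probab. Appl.* 19 (1974).

[14] L. Rüschendorf and J. H. C. Woerner. "Expansion of transition distributions of Lévy processes in small time". *Bernoulli* 8 (2002), 81–96.

[15] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[16] F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

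[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] H. Zwart. "Is $A^{-1}$ an infinitesimal generator?". *Banach Center Publ.* 75 (2007), 303–313.
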